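\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\Eb}{\overline E}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\DeclareMathOperator{\med}{median}
\parskip\smallskipamount

\title{Scheduling rechargeable stores without foresight\\ under ramp-limited demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stores which only discharge can be scheduled to minimise unserved energy with no knowledge of future demand. This fails in general once they may also recharge. We show that the property is restored by a limit on how fast demand varies. We consider initially full stores, each with equal input and output ratings. For any number of lossless stores, of arbitrary durations, we define an explicit rate $R^*$. If the ramp rate of demand is at most $R^*/40$, a single non-anticipatory policy matches perfect foresight exactly, on every path and at every horizon. If ramp rates above $43R^*$ are allowed, there is a random demand on which every non-anticipatory policy falls behind linearly in time. We find the critical rate exactly for two lossless stores, one of them sufficiently long. We also find it exactly for any number of stores with a common efficiency below one, optimality being required at all horizons at once.
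\end{abstract}

\section{Introduction and model}
\label{sec:intro}

When heterogeneous stores are discharged to cover a shortfall, forecasts have no value. The greedy greatest-discharge-duration-first (GGDDF) policy minimises unserved energy on every demand path \cite{CZ,ETA,ZTECA}. Zachary, Tindemans, Evans, Cruise and Angeli \cite{ZTECA} ask how much of this survives when the stores must also recharge. They propose a heuristic, and prove it optimal when all the stores have the same duration, so that they are in effect one store. They close by pointing to fleets which span many timescales as a major open challenge.

Later work offers evidence in both directions. Simulations for Great Britain indicate that little is lost by scheduling without forecasts \cite{Z}. On the other hand, small examples show that no causal rule can always match foresight, for batteries \cite{LSPV} and for related resources \cite{ADS,MRD}. Li et al.\ \cite{LSPV} conjecture, in a procurement setting, that the loss is small when demand is strongly correlated in time. Conditions under which a fleet may be treated as one store are studied in \cite{AHF,EA,ETA2}; the recent guarantee of \cite{EA} again assumes a common duration. Hanser \cite{H} shows empirically that the error of such a reduction can be large.

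The present paper shows that the loss is \emph{exactly zero} for very heterogeneous fleets, provided demand does not move too fast, and it determines how fast is too fast. We are not aware of earlier results giving such a critical rate.

We use the model of \cite{ZTECA} with equal input and output ratings. The fleet $F$ consists of $n$ stores. Store $i$ has level $E_i(t)$ and rate $r_i(t)=-\dot E_i(t)$, with
\begin{equation}\label{eq:model}
0\le E_i(t)\le\Eb_i,\qquad -P_i\le r_i(t)\le P_i .
\end{equation}
Its \emph{duration} is $\tau_i=\Eb_i/P_i$, and we number the stores so that $\tau_1\ge\dots\ge\tau_n>0$. For a set $A$ of stores, $\Eb(A)$ and $P(A)$ are its total capacity and rating, and $\tau(A)$ is its greatest duration (zero if $A$ is empty). We write $\Eb=\Eb(F)$. A \emph{schedule} is any choice of levels satisfying \eqref{eq:model}. With round-trip efficiencies $\eta_i\in(0,1]$, its net output is
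\[
N=\sum_{i:\,r_i\ge0}r_i+\sum_{i:\,r_i<0}r_i/\eta_i ,
\]
and $N_A$ is the same sum restricted to $A$. The stores are \emph{lossless} if every $\eta_i=1$.

The demand $d$ is measurable and locally bounded, and negative values represent a surplus. The \emph{unserved} and \emph{spilled} energies are
\[
U(t_0,t_1)=\int_{t_0}^{t_1}(d-N)^+\,dt,\qquad V(t_0,t_1)=\int_{t_0}^{t_1}(N-d)^+\,dt .
\]
A schedule is \emph{admissible} if $N$ lies between $0$ and $d$ almost everywhere, as is required in \cite{ZTECA}. This permits cross-charging. Unless otherwise stated, $d(t)=0$ and the stores are full for $t\le0$. Let $U^*(T)$ be the infimum of $U(0,T)$ over admissible schedules chosen with full knowledge of $d$.

A \emph{policy} assigns an admissible schedule to each demand. It is \emph{non-anticipatory} if the levels up to any time depend only on the demand up to that time. It is \emph{pathwise optimal} on a class of demands if $U(0,T)=U^*(T)$ for every $d$ in the class and every $T$. A demand is \emph{$R$-Lipschitz}, or has ramp rate at most $R$, if $|d(t)-d(t')|\le R|t-t'|$ for all $t,t'$.

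A \emph{tiering} is a partition of $1,\dots,n$ into consecutive blocks $G_1,\dots,G_m$, called tiers. Let $S_k=\bigcup_{j>k}G_j$, and let $\omega_k$ be the difference between the greatest and least durations in $G_k$. Define
\begin{equation}\label{eq:tier}
W_k=\frac{\Eb(G_k)}{\tau(G_k)},\qquad
\theta_k=\max\Bigl(\omega_k,\ \tau(S_k),\ \frac{\Eb(S_k)}{W_k}\Bigr).
\end{equation}
Thus $W_k\le P(G_k)$ is the power which tier $k$ can sustain when its stores share the load in proportion to capacity. The time $\theta_k$ measures how long the tier needs to rebalance itself and to refill all the shorter stores. With $W_k/0=\infty$, put
\begin{equation}\label{eq:Rstar}
R^*=\max_{\text{tierings}}\ \min_k\ W_k/\theta_k .
\end{equation}
Dynamic programming gives $R^*$ in $O(n^2)$ operations. It is infinite precisely when all the durations are equal.

In Section~\ref{sec:slow} we take lossless stores and construct a non-anticipatory policy for each tiering. It is pathwise optimal whenever, for each $k$, demand changes by at most $W_k/4$ in time $10\theta_k$. This covers ramp rates up to $R^*/40$. It also covers rough demand served by any number of stores on well-separated timescales.

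In Section~\ref{sec:critical} we prove the converse for ramp rates above $43R^*$. Hence \eqref{eq:Rstar} gives the critical rate of every lossless fleet, up to constants which depend neither on $n$ nor on the range of durations. For two stores, one sufficiently long, we obtain the exact value.

In Section~\ref{sec:loss} we allow losses. For a common efficiency below one, a single test demand decides whether a pathwise optimal policy exists. We also bound the value of foresight when one lossy seasonal store is added to a lossless fleet, under slow demand and with admissibility relaxed.

\section{Lossless stores and slowly varying demand}
\label{sec:slow}

In this section and the next the stores are lossless. Fix a tiering, and call $d$ \emph{slow} if, for every $k$,
\begin{equation}\label{eq:slow}
|d(t)-d(t')|\le W_k/4\qquad\text{whenever } |t-t'|\le10\,\theta_k .
\end{equation}
A slow demand need not be continuous. It may be arbitrarily large, and it need not be possible to serve it.

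\begin{theorem}\label{thm:slow}
For any lossless fleet and any tiering, there is a non-anticipatory policy which is pathwise optimal on the class of slow demands.
\end{theorem}

The idea is as follows. Let $P$ be the rating of the first tier. The shorter stores are needed to supply demand above $P$ and to absorb surplus below $-P$. We simulate two copies of them, one for each task. Slow demand passes from one task to the other gradually enough for the real stores to change from following one copy to following the other. A clipping rule then ensures that no energy is stranded when the first tier runs low.

We use two standard facts. Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. Also, for bounded $\rho$, the two-sided Skorokhod reflection $X$ of $X(0)-\int_0^t\rho$ in an interval $[0,C]$ is Lipschitz and non-anticipatory \cite{KLRS}. Almost everywhere, $\dot X=-\rho$ on $\{0<X<C\}$, while $\rho\ge0$ on $\{X=0\}$ and $\rho\le0$ on $\{X=C\}$. All statements about rates are meant almost everywhere.

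Suppose that such a path has $X(t_0)=C$. A \emph{drawdown} within $[t_0,t_1]$ is a maximal subinterval $[t',t'']$ such that $X(t')=C$, $X(t'')=0$ and $X<C$ on $(t',t'']$. The drawdowns are disjoint and finite in number. We call the remaining nondegenerate intervals \emph{recoveries}. Each recovery begins at $t_0$ or at the end of a drawdown, and $X>0$ in its interior.

Theorem~\ref{thm:slow} is the case $d_0=0$, $t_0=0$ of part (b) of the following result.

\begin{proposition}\label{prop:main}
Let $d$ be slow and equal to a constant $d_0$ for $t\le0$. Suppose that, for $t\le0$, either the fleet is full and $d_0\le0$, or it is empty and $d_0\ge0$. There is a non-anticipatory policy, with total stored energy $X$, such that:
\begin{itemize}
\item[(a)] $N\ge\min(d,W_1)$ when $d\ge0$ and $X>0$, and $N\le\max(d,-W_1)$ when $d\le0$ and $X<\Eb$;
\item[(b)] if $X(t_0)=\Eb$, then no schedule on $[t_0,t_1]$ has smaller $U(t_0,t_1)$;
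\item[(c)] if $X(t_0)=0$, then no schedule on $[t_0,t_1]$ has smaller $V(t_0,t_1)$.
\end{itemize}
The competing schedules may start from any levels and need not be admissible.
\end{proposition}

\begin{proof}
We use induction on the number of tiers. Drop the subscript $1$ from $G_1,S_1,W_1,\theta_1,\omega_1$, and put $P=P(G)$ and $\tau=\tau(G)$. We work with the discharge-durations $g_i=E_i/P_i$, so that \eqref{eq:model} reads $0\le g_i\le\tau_i$ and $|\dot g_i|\le1$. The construction is symmetric under $d\mapsto-d$, $g_i\mapsto\tau_i-g_i$, which exchanges $U$ and $V$.

\emph{Step 1: the total energy.} Apply the induction hypothesis to two simulated copies of $S$. The \emph{upper copy} faces the demand $d-P$; it starts full if $d_0\le P$, and empty otherwise. The \emph{lower copy} faces $d+P$; it starts empty if $d_0\ge-P$, and full otherwise. Mark their quantities by $\up$ and $\dn$. If $S$ is empty, their outputs are zero. Define
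\[
u=(d-P-N^\up)^+,\qquad v=(N^\dn-d-P)^+,\qquad \rho=d-u+v .
\]
Since the copies are admissible, for $d\ge0$ we have
\begin{equation}\label{eq:rho}
v=0,\qquad \min(d,P)\le\rho\le d,\qquad \rho-N^\up=\min(d-N^\up,P)\in[0,P],
\end{equation}
and symmetrically for $d\le0$. Let $X$ be the reflection of $X(0)-\int_0^t\rho$ in $[0,\Eb]$. Any schedule with total energy $X$ is admissible and satisfies (a). Its rate of unserved energy is $u$ when $X>0$, and its rate of spill is $v$ when $X<\Eb$.

If $\theta=0$, then $S$ is empty and the durations are equal. We then take $g_i=X/P$ and go to Step 5. Assume now that $\theta>0$.

\emph{Step 2: the blending weight.} Let $\chi(z)$ be $1$ for $z>W/2$, be $-1$ for $z<-W/2$, and be $0$ otherwise. Let $\lambda(t)$ be the average of $\chi(d)$ over the window $I_t=[t-10\theta,t]$. By \eqref{eq:slow}, $\chi(d)$ cannot take both values $\pm1$ in one window, so $|\dot\lambda|\le1/(10\theta)$. We claim that
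\begin{align}
\lambda(t)>0\ &\Longrightarrow\ d>W/4\text{ on }I_t,\text{ and }X(t)\le(\Eb-\tfrac52W\theta)^+;\label{eq:F1}\\
\lambda(t)<1\ &\Longrightarrow\ d\le3W/4\text{ on }I_t,\text{ and the upper copy is full at }t.\label{eq:F2}
\end{align}
The bounds on $d$ follow from \eqref{eq:slow}. In \eqref{eq:F1} we then have $\rho\ge W/4$ throughout $I_t$, which gives the bound on $X$.

In \eqref{eq:F2} the upper copy faces a surplus of at least $W/4$ throughout $I_t$. By (a), it charges at a rate at least the smaller of its surplus and $W_2$ until it is full. It stays full while the surplus lasts. If $W_2\ge W/4$, there is time to absorb $\frac52W\theta\ge\Eb(S)$. If $W_2<W/4$, the surplus exceeds $W_2$ on $I_t$, and by \eqref{eq:slow} it exceeds $3W_2/4$ on $[t-10\theta_2,t]$. There is then time to absorb
\[
\tfrac{15}2W_2\max(\theta,\theta_2)\ \ge\ W_2\theta+W_2\theta_2\ \ge\ \Eb(G_2)+\Eb(S_2)=\Eb(S).
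\]
This proves \eqref{eq:F2}. Symmetrically, if $\lambda(t)>-1$, then $d\ge-3W/4$ on $I_t$ and the lower copy is empty at $t$.

\emph{Step 3: the individual levels.} For $i\in S$ put $\xi_i=\frac12(1+\lambda)g_i^\up+\frac12(1-\lambda)g_i^\dn$. For $h\in[0,\tau]$ define
\[
\gamma_i(t,h)=
\begin{cases}
(1-|\lambda|)\,h\tau_i/\tau+\lambda^+\min(h,\tau_i)+(-\lambda)^+(h-\tau+\tau_i)^+, & i\in G,\\[2pt]
\med(h-\tau+\tau_i,\ \xi_i,\ h), & i\in S.
\end{cases}
\]
Each $\gamma_i$ is Lipschitz in $(t,h)$. It is nondecreasing in $h$, from $0$ at $h=0$ to $\tau_i$ at $h=\tau$. Moreover $\gamma_1(t,h)=h$. So the equation $\sum_iP_i\gamma_i(t,h)=X(t)$ has a unique solution $h(t)$, which is Lipschitz. Set $g_i(t)=\gamma_i(t,h(t))$. These levels are non-anticipatory, respect the capacities, and have total energy $X$.

When $\lambda>0$ we have
\[
\sum_iP_i\gamma_i(t,\tau-\omega)\ge W(\tau-\omega)=\Eb-\Eb(S)-W\omega\ge\Eb-2W\theta .
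\]
So \eqref{eq:F1} gives
\begin{equation}\label{eq:h}
\lambda>0\ \Longrightarrow\ h\le\tau-\omega\le\tau_i\quad\text{for all }i\in G .
\end{equation}

\emph{Step 4: the rate constraints.} All $\dot g_i$ vanish where $X\in\{0,\Eb\}$, so assume $0<X<\Eb$. By symmetry, assume also $\lambda\ge0$. Let $K$ be the set of $i\in S$ with $\dot g_i=\dot h$. The other stores of $S$ have $\dot g_i=\dot\xi_i$.

Suppose first that $\lambda<1$. Then $|\dot X|\le|d|\le3W/4$. Also $\xi_i=\frac12(1+\lambda)\tau_i$, so that $|\dot\xi_i|\le\tau_i/(20\theta)\le1$. For $i\in G$, \eqref{eq:h} gives $g_i=c_ih$, where $c_i=\tau_i/\tau+\lambda(1-\tau_i/\tau)$ lies in $[\tau_i/\tau,1]$. Hence
\[
|\dot g_i-c_i\dot h|=|\dot\lambda|\,h\,(\tau-\tau_i)/\tau\le\tau_i/(10\tau).
\]
Here we used \eqref{eq:h} on $\{\lambda>0\}$, and $\dot\lambda=0$ on $\{\lambda=0\}$. In $\dot X=\sum_iP_i\dot g_i$ the coefficient of $\dot h$ is $\sum_{i\in G}P_ic_i+P(K)\ge W$. Therefore
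\[
W|\dot h|\le\frac{3W}4+\frac W{10}+\frac{\Eb(S)}{20\theta}\le\frac{9W}{10},
\]
and every $|\dot g_i|\le1$.

Suppose next that $\lambda=1$. Then $d>0$, $g_i=h$ for $i\in G$, and $\xi_i=g_i^\up$ for $i\in S$. So
\begin{equation}\label{eq:clip}
-\dot h\,\bigl(P+P(K)\bigr)=(\rho-N^\up)+\sum_{i\in K}r_i^\up .
\end{equation}
By \eqref{eq:rho} the right side has modulus at most $P+P(K)$. Again every $|\dot g_i|\le1$.

\emph{Step 5: optimality.} By symmetry it is enough to prove (b). Split $[t_0,t_1]$ into the drawdowns and recoveries of $X$.

If $S$ is nonempty, then the upper copy is full at the start of each recovery. At $t_0$ this follows from \eqref{eq:F2}, since $\lambda(t_0)\le0$ by \eqref{eq:F1}. Consider the end $t''$ of a drawdown which is followed by a recovery. If $\lambda(t'')=1$, then $d>W/2$ almost everywhere on $I_{t''}$, so $d>W/4$ on $[t'',t''+5\theta]$. Then $X$ would remain zero, which is false. Hence $\lambda(t'')<1$ and \eqref{eq:F2} applies. Symmetrically, the lower copy is empty at the start of each drawdown.

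Let primes denote a competing schedule, and note that $|N'_G|\le P$. Over a recovery, property (b) of the upper copy gives
\begin{equation}\label{eq:rec}
U'\ge\int(d-P-N'_S)^+\ge\int u=U .
\end{equation}
Over a drawdown, property (c) of the lower copy gives
\begin{equation}\label{eq:draw}
V'\ge\int(N'_S-d-P)^+\ge\int v=V .
\end{equation}
Both relations are immediate if $S$ is empty. Over a drawdown we have in addition
\[
U'-V'=\int(d-N')\ge\int d-\Eb=U-V,
\]
and so $U'\ge U$ there also. Summing over the intervals proves (b).
\end{proof}

As in \cite{ZTECA}, optimality on every path carries over at once to a stochastic environment.

\begin{corollary}\label{cor:stoch}
For a lossless fleet and $R\le R^*/40$, there is a non-anticipatory policy which is pathwise optimal on the $R$-Lipschitz demands. Under every probability law on these demands, and for every $T$, it minimises the expectation and all quantiles of $U(0,T)$.
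\end{corollary}

\begin{example}\label{ex:rough}
Suppose that demand fluctuates on all timescales, with $|d(t)-d(t')|\le B|t-t'|^\beta$ for some $0<\beta\le1$. Suppose that each store is rated for the fluctuations on its own timescale, so that $P_k=cB\tau_k^\beta$, and that $\tau_{k+1}\le\tau_k/2$. With one store in each tier, $W_k=P_k$ and $\theta_k\le2\tau_{k+1}$. Then \eqref{eq:slow} holds as soon as
\[
\tau_k/\tau_{k+1}\ge20\,(4/c)^{1/\beta}\qquad\text{for all }k<n .
\]
A fixed separation of timescales thus makes foresight worthless, however many timescales there are.
\end{example}

\begin{remark}
Theorem~\ref{thm:slow} also holds if the output and input limits are $\alpha P_i$ and $\alpha'P_i$, for common constants $\alpha,\alpha'\ge1$. The copies then face $d-\alpha P$ and $d+\alpha'P$, and \eqref{eq:clip} gives $-\dot h\in[-\alpha',\alpha]$. The rest of the proof is unchanged.
\end{remark}

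\section{The critical ramp rate}
\label{sec:critical}

We now show that, apart from the constants, the tiered fleets of Section~\ref{sec:slow} are the only lossless fleets which can dispense with foresight.

\begin{theorem}\label{thm:converse}
Let the fleet be lossless and let $R>43R^*$. There are a random $R$-Lipschitz demand and constants $c,\ell>0$ such that every non-anticipatory policy satisfies
\[
\mathbb E\bigl[U(0,M\ell)-U^*(M\ell)\bigr]\ge cM,\qquad M=1,2,\dots
\]
\end{theorem}

We need the pure discharge result \cite[Theorem 2.1]{ZTECA}. Put $\Omega_A(h)=\sum_{i\in A}P_i\min(\tau_i,h)$. For a nonnegative demand on a bounded interval, let $D(h)$ be its largest integral over a set of measure at most $h$. If the stores of $A$ start full and only discharge, their least unserved energy is
\begin{equation}\label{eq:source}
\max_{h\ge0}\,\bigl(D(h)-\Omega_A(h)\bigr).
\end{equation}
In \cite{ZTECA} this is written as $\max_{p\ge0}(e_d(p)-e_s(p))$, in terms of energy-power transforms. The two forms agree because $e_d(p)=\max_h(D(h)-ph)$ and $\Omega_A(h)=\min_p(e_s(p)+ph)$.

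The first lemma finds the natural first tier of a set $A$ at a ramp rate $R_0$. Let $\Psi(h)=\sum_{i\in A}P_i(\tau_i-h)^+$, and define
\[
b=\max_{0\le h\le\tau(A)}\Bigl(h+\sqrt{2\Psi(h)/R_0}\Bigr).
\]
Let $a$ be a maximiser, and put $L=b-a$, $G=\{i\in A:\tau_i>a\}$ and $S=A\setminus G$. Then $a<\tau(A)<b$, and
\begin{equation}\label{eq:parab}
\Psi(h)\le R_0(b-h)^2/2\quad\text{for }0\le h\le b,\qquad\text{with equality at }h=a .
\end{equation}

\begin{lemma}\label{lem:hull}
We have $\Eb(G)=R_0(b^2-a^2)/2$. If $a>0$, then $P(G)=R_0L$ and, starting full and only discharging:
\begin{itemize}
\item[(i)] $G$ can serve any demand with values in $[0,P(G)]$ which spends time at most $b-p/R_0$ above each level $p\in(0,P(G))$;
\item[(ii)] $S$ can deliver all its energy to any demand with values in $[0,R_0a]$ which spends time $a-p/R_0$ above each level $p\in(0,R_0a)$.
\end{itemize}
\end{lemma}

\begin{proof}
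For $a=0$ the first claim is the equality in \eqref{eq:parab}. Let $a>0$. The convex function $\Psi$ touches a smooth function from below at $a$, so it is differentiable there, with the same derivative. Thus $P(G)=R_0L$, and $\Eb(G)=\Psi(a)+aP(G)=R_0(b^2-a^2)/2$.

In (i), $D(h)\le P(G)h=\Omega_G(h)$ for $h\le a$. For $h\ge a$,
\[
D(h)\le\Eb(G)-R_0((b-h)^+)^2/2\le\Eb(G)-\Psi(h)=\Omega_G(h).
\]
So \eqref{eq:source} vanishes. For (ii), let $h\le a$ and subtract the contribution of $G$ from \eqref{eq:parab}. This gives $\Eb(S)-\Omega_S(h)\le R_0(a-h)^2/2=D(a)-D(h)$. So \eqref{eq:source} equals the total demand $D(a)$ less $\Eb(S)$.
\end{proof}

The second lemma gives two demands with a common past which need incompatible preparations. This device is familiar from \cite{ADS,LSPV,MRD}. Here it has to work for a general fleet and under a ramp limit. A \emph{tent} on an interval rises linearly from zero to its height at the midpoint, and then falls linearly to zero. A \emph{trapezoid} with ramp time $\sigma$ rises linearly from zero for time $\sigma$, stays level, and falls linearly to zero in time $\sigma$.

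\begin{lemma}\label{lem:conflict}
Take $R_0=R/16$ above, and suppose that $a>L$. Put $P=P(G)$ and $\sigma=P/R$, so that $L=16\sigma$. Put also
\begin{gather*}
\kappa=\int_0^\sigma\min(P(S),Rt)\,dt,\qquad U_0=R_0a^2/2-\Eb(S),\\
Q=\min\bigl(2P\sigma,\Omega_S(3\sigma)\bigr),\qquad Q_0=\min\bigl(2\kappa,\Omega_S(2\sigma)\bigr).
\end{gather*}
There are $R$-Lipschitz demands $e_1,e_2$, which vanish outside an interval $J\ni0$ of length at most $4\tau(A)$ and agree up to time $0$, with the following properties.
\begin{itemize}
\item[(i)] Against either demand, $A$ has an admissible schedule on $J$ which starts full, spills nothing, and leaves $U_0$ unserved.
\item[(ii)] Let any two schedules for $A$ on $J$ agree up to time $0$, and leave $U_0+\delta_1$ and $U_0+\delta_2$ unserved against $e_1$ and $e_2$ respectively. Then $\delta_1+\delta_2\ge Q-Q_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J=[-14\sigma,6\sigma+b]$, whose length is $20\sigma+b<4a<4\tau(A)$. On $[-14\sigma,0]$ both demands are a tent of area $Y=5P\sigma+Q$. Its height is $Y/(7\sigma)\le P$. All the trapezoids below have ramp time $\sigma$. After time $0$:
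\begin{itemize}
\item $e_1$ is a trapezoid of height $P$ on $[0,2\sigma+a]$, plus a tent of height $R_0a$ on $[\sigma,\sigma+a]$.
\item $e_2$ begins with a surplus of total size $Y$. This is the sum of a trapezoid of height $P$ on $[0,6\sigma]$ and one of height $Q/(3\sigma)$ on $[\sigma,5\sigma]$. It is followed by a positive tent of height $R_0b$ on $[6\sigma,6\sigma+b]$.
\end{itemize}
The sloping parts do not overlap, and both demands are $R$-Lipschitz.

(i) The time which $\min(e_1,P)$ spends above a level $p<P$ is at most $a+16\sigma(1-p/P)=b-p/R_0$. By Lemma~\ref{lem:hull}, $G$ serves this part and $S$ empties into the rest. This leaves $U_0$ unserved.

For $e_2$, let $q_i=5\sigma P_i$ for $i\in G$. Choose $0\le q_i\le P_i\min(\tau_i,3\sigma)$ for $i\in S$, with sum $Q$. Store $i$ serves the fraction $q_i/Y$ of the first tent, at a rate at most $q_i/(7\sigma)\le P_i$. Then $G$ absorbs the first trapezoid and $S$ the second, each in proportion to the $q_i$. All the stores are now full. In the last tent, Lemma~\ref{lem:hull} lets $G$ serve the part below $P$, and lets $S$ empty into the part above. This again leaves $U_0$ unserved.

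(ii) In scenario $j$, let $x_j(t)$ be the unused capacity of $S$, and let $u_j$ and $v_j$ be the rates of unserved and spilled energy.

In scenario 1, at least $U_0+x_1(\sigma)$ is unserved on $[\sigma,\sigma+a]$. So $\delta_1\ge x_1(\sigma)+\int_0^\sigma u_1$. On $[0,\sigma]$ we have $-N_S\le\min(P(S),P-e_1)+u_1$. Therefore
\begin{equation}\label{eq:up}
x_1(\sigma)\le\delta_1,\qquad x_1(0)\le\delta_1+\kappa .
\end{equation}

In scenario 2, let $y$ be the unused capacity of $A$ at time $6\sigma$. The last tent has area $U_0+\Eb(A)$, so at least $U_0+y$ of it is unserved. Since $e_2$ has integral zero over $[-14\sigma,6\sigma]$, we have $y\ge\int N_A=\int(v_2-u_2)$, the integrals being over that interval. Hence $\delta_2\ge\int_0^{5\sigma}v_2$. Also $N_S\le e_2+P+v_2$. Integrating over $[0,\sigma]$ and over $[\sigma,5\sigma]$, and using $x_2(5\sigma)\ge0$, we obtain
\begin{equation}\label{eq:down}
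x_2(\sigma)\le x_2(0)+\kappa+\int_0^\sigma v_2,\qquad Q\le x_2(\sigma)+\int_\sigma^{5\sigma}v_2 .
\end{equation}
As $x_1(0)=x_2(0)$, relations \eqref{eq:up} and \eqref{eq:down} give $Q\le2\kappa+\delta_1+\delta_2$.

Finally, the two levels of store $i$ at time $\sigma$ differ by at most $P_i\min(\tau_i,2\sigma)$. So $x_2(\sigma)\le x_1(\sigma)+\Omega_S(2\sigma)$, and therefore also $Q\le\Omega_S(2\sigma)+\delta_1+\delta_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We try to build a tiering. Put $R_0=R/16$ and $A_1=F$. At stage $k$, if $A_k$ is nonempty, apply Lemma~\ref{lem:hull} to it.

If $a\le L$, take the whole of $A_k$ as the last tier. Then $\Eb(A_k)\ge R_0(b^2-a^2)/2\ge3R_0b^2/8$ and $\theta_k\le\tau(A_k)<b$. So $W_k/\theta_k\ge3R_0/8$.

If $a>L$, take $G_k=G$, $A_{k+1}=S$ and $\sigma_k=P(G)/R$. Then $W_k\ge\Eb(G)/b\ge3P(G)/4$ and $\omega_k<L=16\sigma_k$. Call the stage \emph{bad} unless
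\begin{equation}\label{eq:good}
\tau(S)\le2\sigma_k\qquad\text{and}\qquad\Eb(S)\le P(G)\sigma_k .
\end{equation}
If it is not bad, then $\theta_k\le L$, and so $W_k/\theta_k\ge3R_0/4$.

With no bad stage we would have $R^*\ge3R/128>R/43$. So there is a first bad stage $k$. At that stage $Q>Q_0$ in Lemma~\ref{lem:conflict}. Indeed $Q_0\le2\kappa\le P\sigma<2P\sigma$. If $\tau(S)>2\sigma$, then $\Omega_S(3\sigma)>\Omega_S(2\sigma)\ge Q_0$. Otherwise $\Omega_S(3\sigma)=\Eb(S)>P\sigma\ge Q_0$.

We next keep the earlier tiers fully occupied. Let $J_k$ be the interval of Lemma~\ref{lem:conflict}. For $j=k-1,\dots,1$, let $J_j$ be $J_{j+1}$ extended by $\sigma_j$ at each end. Let $f_j$ be the trapezoid on $J_j$ of height $P(G_j)$ and ramp time $\sigma_j$. If $|J_{j+1}|\le4\tau(A_{j+1})$, then \eqref{eq:good} gives $|J_j|\le10\sigma_j$. This is less than every duration in $G_j$, since these exceed $16\sigma_j$. So the bound propagates, and each $G_j$ can serve $f_j$.

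Form two blocks of demand, $e_1+\sum_{j<k}f_j$ and $e_2+\sum_{j<k}f_j$. Follow each by the same $R$-Lipschitz surplus, large and long enough to refill the fleet from empty. Both blocks are $R$-Lipschitz and have a common length $\ell$. Concatenate blocks chosen by independent fair coins.

By Lemma~\ref{lem:conflict}(i), $U^*(M\ell)\le MU_0$. On $J_k$ the earlier tiers can supply at most $\sum_{j<k}f_j$. So the unserved energy of the fleet there is at least that of $A_k$ against $e_1$ or $e_2$. Given the earlier blocks, a non-anticipatory policy behaves identically in the two scenarios until they separate. By Lemma~\ref{lem:conflict}(ii), its expected unserved energy in each block is at least $U_0+(Q-Q_0)/2$. Take $c=(Q-Q_0)/2$.
\end{proof}

The constants $1/40$ and $43$ are not sharp. For two stores the same arguments can be made to meet.

\begin{theorem}\label{thm:two}
For two lossless stores with $\tau_1>\tau_2$, put
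\[
R_c=\frac{P_1^2-\bigl((P_1-P_2)^+\bigr)^2}{\Eb_2}.
\]
If $R\le R_c$, some non-anticipatory policy is pathwise optimal on the $R$-Lipschitz demands. If $R>R_c$ and $\tau_1>24P_1/R_c$, the conclusion of Theorem~\ref{thm:converse} holds.
\end{theorem}

\begin{proof}
Let $R\le R_c$. Define the copies, $\rho$ and $X$ as in Step 1 of Proposition~\ref{prop:main}, with $G=\{1\}$ and $S=\{2\}$. Each copy is a single store, so this needs no condition on $d$. The function
\[
\phi(z)=\frac{\Eb_2}2+\frac1{R_c}\int_0^z\min\bigl(P_2,(P_1-|y|)^+\bigr)\,dy
\]
increases from $0$ at $-P_1$ to $\Eb_2$ at $P_1$.

If $d(t)\le0$, then $d(t\pm s)\le R_cs$ for $s\ge0$. So the upper copy is offered at least $\Eb_2/2$, within its rating, during the preceding time $P_1/R_c$. It is offered the same during the following time $P_1/R_c$. Thus $E_2^\up(t)\ge\Eb_2/2$, and after $t$ this copy becomes full before it next leaves demand unserved. Symmetric statements hold for the lower copy if $d(t)\ge0$.

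Define $P_2\xi=\min(\phi(d),E_2^\up)$ when $d\ge0$, and $P_2\xi=\max(\phi(d),E_2^\dn)$ when $d\le0$. The definitions agree when $d=0$, so $\xi$ is Lipschitz. We claim that $\nu=-P_2\dot\xi$ satisfies $|\nu|\le P_2$ and $|\rho-\nu|\le P_1$. By symmetry take $d\ge0$. Where $P_2\xi=E_2^\up$, the claim follows from \eqref{eq:rho}. Elsewhere $d<P_1$, $\rho=d$ and $|\nu|\le\min(P_2,P_1-d)$, which also gives the claim.

Set $g_1=h$ and $g_2=\med(h-\tau_1+\tau_2,\xi,h)$, with $h$ chosen to give total energy $X$. The argument at \eqref{eq:clip}, with $\nu$ in place of $N^\up$, verifies the rates. By continuity, $d\le0$ at the start of each recovery and $d\ge0$ at the start of each drawdown. So in a recovery $u$ vanishes until the upper copy is full. In a drawdown $v$ vanishes until the lower copy is empty. Hence \eqref{eq:rec} and \eqref{eq:draw} still hold, and Step 5 gives optimality.

For the converse it is enough to take $R$ slightly above $R_c$. With $\sigma=P_1/R$ we then have $\tau_2\le3\sigma$, $\Eb_2\le2P_1\sigma$ and $\tau_1>24\sigma$. Put $R_0=R/16$, $a=\tau_1-8\sigma$ and $b=\tau_1+8\sigma$. Then
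\[
R_0(b-h)^2/2=P_1(\tau_1-h)+R_0(a-h)^2/2 .
\]
For $h\le\tau_2$ the last term exceeds $5P_1\sigma>\Eb_2$. So \eqref{eq:parab} holds, with $G=\{1\}$ and $a>L$. Now $2\kappa=\Eb_2R_c/R<\Eb_2$ and $2\kappa\le\min(P_1\sigma,2P_2\sigma)$. Hence $Q=\min(2P_1\sigma,3P_2\sigma,\Eb_2)>Q_0$, and we conclude as in Theorem~\ref{thm:converse}.
\end{proof}

\begin{example}
Take a 30~GW store of duration above 72 hours and a 20~GW, 80~GWh battery, both lossless. The critical ramp rate is exactly 10~GW per hour. Below it, cross-charging is essential. The heuristic of \cite[Section 4]{ZTECA} does not refill the battery between two peaks if demand stays positive in between, and so it is not pathwise optimal.
\end{example}

\section{Stores with losses}
\label{sec:loss}

Consider first one store, with capacity $C$, efficiency $\eta$ and rates in $[-P',P]$, facing a demand $z$. Let $\psi(z)=\max(z,\eta z,-P')$. Its rate $r$ satisfies $r\ge\psi(N)\ge\psi(z)-(z-N)^+$. So over any interval, and under any schedule,
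\begin{equation}\label{eq:single}
U\ge\int(z-P)^+\qquad\text{and}\qquad U\ge\int\psi(z)-C .
\end{equation}
The \emph{greedy} schedule serves and absorbs as much as it can at each time. It attains the first bound on each of its recoveries, and the second on each of its drawdowns. This is the familiar optimality of greedy operation for one store.

For a fleet with a common efficiency $\eta$, we have $\sum_ir_i\ge\psi(N)$ with $P=P'=P(F)$. So \eqref{eq:single} holds with $C=\Eb$. A policy is therefore pathwise optimal if it reproduces the greedy operation of this \emph{aggregate store}.

Let $P=P(F)$, and define $H$ by $\int_0^H\min(Rt,P)\,dt=\Eb$. Say that the fleet \emph{passes the ramp test} at rate $R$ if, starting full, it can serve $\min(Rt,P)$ on $[0,H]$ by discharging. By \cite[Corollary 2.1]{ZTECA}, this means that the energy-power transform of the fleet dominates that of the demand. It is enough to check this at the breakpoints of the former, so the test is
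\begin{equation}\label{eq:test}
\sum_{i\le k}\Eb_i\le\int_0^H\min\Bigl(Rt,\sum_{i\le k}P_i\Bigr)dt,\qquad k=1,\dots,n .
\end{equation}

\begin{theorem}\label{thm:lossy}
Let the stores have a common efficiency $\eta<1$. Consider the $R$-Lipschitz demands which change sign finitely often in each bounded interval. A non-anticipatory policy which is pathwise optimal on this class exists if and only if \eqref{eq:test} holds. In that case the fleet can reproduce the greedy aggregate store without cross-charging.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:test} holds. Put $\hat\tau(q)=(H-q/R)^+$ for $q\in[0,P]$, so that $\int_0^p\hat\tau=\int_0^H\min(Rt,p)\,dt$. Consider the step function which equals $\tau_i$ on consecutive intervals of length $P_i$. Condition \eqref{eq:test} says that it is majorised by $\hat\tau$. By Ryff's theorem \cite{R}, an integrable function majorised by another is the image of the latter under a doubly stochastic operator. Apply the adjoint of this operator to the indicators of the intervals. We obtain functions $\alpha_i\ge0$ with
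\[
\sum_i\alpha_i=1,\qquad\int\alpha_i=P_i,\qquad\int\alpha_i\hat\tau=\Eb_i .
\]
We shall set $E_i(t)=\int\alpha_i(q)g(q,t)\,dq$. This satisfies \eqref{eq:model} provided $0\le g\le\hat\tau$ and $g$ is $1$-Lipschitz in $t$.

Start from $g=\hat\tau$. We keep both $g$ and $\hat\tau-g$ nonincreasing in $q$, so that both are $(1/R)$-Lipschitz in $q$. Consider an interval on which $d\ge0$, beginning at a zero $t_0$ of $d$. Put $\rho=\min(d,P)$ and $y(t)=\int_{t_0}^t\rho$. Until the energy is exhausted, set $g(q,t)=\min(g(q,t_0),h(t))$, where $h(t)\le g(0,t_0)$ solves
\[
\int\bigl(g(q,t_0)-h(t)\bigr)^+dq=y(t).
\]
This preserves both monotonicity properties. Let $w$ be the length of $\{q:g(q,t_0)>h\}$. Once $y>0$, we have $w>0$ and $-w\dot h=\rho$. If $w=P$, then $\rho\le w$. If $w<P$, the Lipschitz bound in $q$ gives $y\le w^2/(2R)$. But $y\ge\rho^2/(2R)$, since $\rho$ is $R$-Lipschitz and vanishes at $t_0$. So again $\rho\le w$, and $|\dot h|\le1$.

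On an interval where $d\le0$, do the same with $\hat\tau-g$ in place of $g$, and with $\rho=\min(-\eta d,P)$. The resulting policy is non-anticipatory and never cross-charges. It reproduces the greedy aggregate store, so it is pathwise optimal.

Suppose now that \eqref{eq:test} fails. By continuity it also fails at some $R_0<R$. Apply Lemma~\ref{lem:hull} to $F$ with this $R_0$. If $a=0$, then \eqref{eq:parab} and \eqref{eq:source} show that $F$ can serve $R_0t$ on $[0,b]$. If $a>0$ and $S$ is empty, then $F$ can serve $\min(R_0t,P)$ on $[0,b]$. In either case this uses all its energy, and the test would be passed. So $a>0$ and $S$ is nonempty.

Let $d$ rise at rate $R$ to the level $P(G)$. Let it then make a tent above that level, followed by an inverted tent below it. Each has length $\varepsilon$ and area $\mu=R\varepsilon^2/4$. Let it next rise from $P(G)$ at rate $R_0$ for time $a$, ending at time $T_1$, and stay constant afterwards.

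For small $\varepsilon$, the stores of $G$ can supply $\min(Rt,P(G))$ throughout $[0,T_1]$. To see this, let $a'>a$ be the least duration in $G$. The condition $D(h)\le\Omega_G(h)$ is trivial for $h\le a'$. For $h\ge a'$ and $\varepsilon=0$ it holds with uniform slack, by comparison with the slower ramp of Lemma~\ref{lem:hull}(i). A positive $\varepsilon$ increases $D$ by at most $2\varepsilon P(G)$.

Meanwhile, for small $\varepsilon$, $S$ can serve the first tent and regain $\eta\mu$ from $G$ during the second. By Lemma~\ref{lem:hull}(ii) it can then empty into the final ramp. So
\[
U^*(T_1)\le R_0a^2/2-\Eb(S)+(1-\eta)\mu .
\]
A schedule which charges no store before $T_1$ leaves at least $R_0a^2/2-\Eb(S)+\mu$ unserved. A schedule which is optimal at $T_1$ must therefore charge some store, and it dissipates some energy $\delta>0$. For all large $T$ it then has $U(0,T)\ge\int_0^Td-\Eb+\delta$. But pure discharge attains $\int_0^Td-\Eb$. So no policy is pathwise optimal.
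\end{proof}

\begin{remark}
The converse uses the requirement of optimality at every horizon. It exhibits a demand for which no schedule, even with foresight, is optimal at two given horizons. It makes no claim about long-run loss.
\end{remark}

\begin{example}
Take batteries of 10~GW for 4 hours, 10~GW for 2 hours and 5~GW for 1 hour, with a common efficiency below one. Condition \eqref{eq:test} holds exactly for $R\le75/14\approx5.4$~GW per hour. Up to that rate they can be run as one 25~GW, 65~GWh store, although their durations differ by a factor of four.
\end{example}

Finally we add to a lossless tiered fleet $F$ one further store, labelled $0$, such as a seasonal hydrogen store. It has capacity $\Eb_0$, rates in $[-P_0',P_0]$ with $P_0,P_0'>0$, and efficiency $\eta$, all arbitrary. Put
\[
W_0=\tfrac12\min(P_0,P_0'/\eta),\qquad\theta_0=\max\bigl(\tau(F),\Eb/W_0\bigr),
\]
where $\Eb$ is still the capacity of $F$ alone. For this result only, we drop the admissibility condition. Energy drawn by $F$ which store $0$ cannot provide is counted as unserved, and energy released by $F$ which cannot be used is spilled.

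\begin{theorem}\label{thm:seasonal}
Let $d$ satisfy \eqref{eq:slow} for $k=0,1,\dots,m$. With admissibility relaxed as above, there is a non-anticipatory schedule such that
\[
U(0,T)\le U^*(T)+4\Eb\,M(T)\qquad\text{for all }T,
\]
where $M(T)$ is the number of drawdowns of store $0$ in $[0,T]$. If store $0$ is enlarged by $4\Eb$, the same rule gives $U(0,T)\le U^*(T)$, where $U^*$ refers to the original stores.
\end{theorem}

\begin{proof}
Let $(c_1,c_2,c_3)=(-P_0'/\eta,0,P_0)$. Run three copies of $F$ under Proposition~\ref{prop:main}, with copy $j$ facing $d-c_j$. Copy 1 starts empty and the others start full. Let $X_j,u_j,v_j$ be the energy, the unserved rate and the spill rate of copy $j$.

For $j=1,2$, define $\lambda_j$ as in Step 2, using $W_0$, $\theta_0$ and the demand $d-(c_j+c_{j+1})/2$. The proof of \eqref{eq:F2} gives two implications. If $\lambda_j<1$, then $d\le c_{j+1}-W_0/4$ and the copies numbered above $j$ are full. If $\lambda_j>-1$, then $d\ge c_j+W_0/4$ and the copies numbered up to $j$ are empty. In particular, $\lambda_1=1$ or $\lambda_2=-1$ at all times.

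Let the real levels of $F$, with total $X$, be the average of the three copies with weights $\frac12(1-\lambda_1)$, $\frac12(\lambda_1-\lambda_2)$ and $\frac12(1+\lambda_2)$. Run store $0$ greedily against $z=d-N_F$. Where one copy $j$ has weight one, $F$ follows that copy, and $z$ lies between $c_j$ and $d$. Elsewhere, two adjacent copies $j,j+1$ have positive weight, the first empty and the second full. Then $|r_i|\le\Eb_i/(20\theta_0)\le P_i$ and $|N_F|\le W_0/20$, so $c_j<z<c_{j+1}$. It follows that
\begin{equation}\label{eq:ident}
(z-c_3)^+=u_3,\qquad(c_1-z)^+=v_1,\qquad z^+=u_2+\frac{d}{dt}(X-X_2)^+ .
\end{equation}
For the last identity, note that $X_2=0$, $u_2=d$ and $z>0$ when copy 3 has positive weight. When copy 1 has positive weight, $X_2=\Eb$, $u_2=0$ and $z<0$.

Let primes denote any competing schedule, and put $z'=d-N_F'$. For $j=2,3$ and $0\le t_0\le t_1$,
\begin{equation}\label{eq:splice}
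\int_{t_0}^{t_1}u_j\le\int_{t_0}^{t_1}(z'-c_j)^++\Eb-X_j(t_0).
\end{equation}
Indeed, consider the schedule which follows copy $j$ until $t_0$, and then uses the rates $r_i'$, reflected at the capacity limits. The output which store $i$ loses by reflection is at most its deficit relative to the competitor at $t_0$. So \eqref{eq:splice} follows from Proposition~\ref{prop:main}(b), applied from time $0$. Symmetrically, $\int v_1\le\int(c_1-z')^++\Eb$ over any interval.

Now $\psi(z)=\eta z+(1-\eta)z^++\eta(c_1-z)^+$, and $\int(z-z')\le2\Eb$. So \eqref{eq:ident} and \eqref{eq:splice} give, over any interval,
\[
\int\psi(z)-\int\psi(z')\le2\eta\Eb+2(1-\eta)\Eb+\eta\Eb\le3\Eb .
\]
Let $C$ be the capacity of our store $0$, and apply \eqref{eq:single}. On each of its drawdowns, $U\le U'+3\Eb-(C-\Eb_0)$. On each recovery, $U=\int u_3\le U'+\Eb$, and the term $\Eb$ is absent for the recovery which starts at time $0$. Summing gives
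\[
U(0,T)\le U'(0,T)+M(T)\,\bigl(4\Eb-(C-\Eb_0)\bigr).
\]
Both claims follow.
\end{proof}

\section{Concluding remarks}
\label{sec:conc}

Exact optimality without foresight is not confined to pure discharge or to stores of equal duration. For lossless stores with equal input and output ratings, it holds when each tier can rebalance itself and refill the shorter stores before demand crosses its power range. Up to absolute constants, this is the only way it can hold under a ramp limit. A common loss changes the answer, because cross-charging then has a cost. The fleet must then be able to act as one store.

Several questions remain. The general lossless threshold is located only between $R^*/40$ and $43R^*$, and the lower constant is too conservative for direct use in planning. We have not treated fleets in which the ratio of input to output rating varies freely from store to store. Nor have we treated several lossy tiers. For these it would be useful to know whether, under slow demand, the value of foresight is bounded by the energy dissipated in cross-charging.

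\end{document}
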